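# The Cost-Balanced Path Problem: A Direct Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cost-Balanced Path Problem (CBPP) asks for a path between two given nodes of a directed graph whose cost is as close to zero as possible. Ambrosino and Cerrone proved it NP-hard, even when a single cost differs in sign from the others. Their proof relies on the hardness of the Hamiltonian Path Problem. This paper replaces their reduction, together with the gadget constructions behind it, by one short counting argument. From an undirected graph we build an instance with one negative arc, and all other costs equal to 1 or 2, whose optimal value is the size of a minimum vertex cover. Cook's theorem is the only external result needed. The simplification concerns the complete proof: if the hardness of the Hamiltonian Path Problem is granted, the original reduction remains shorter.

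**Keywords:** cost-balanced paths; NP-hardness; vertex cover; line digraph

## 1. Introduction

This paper concerns the complexity of the Cost-Balanced Path Problem (CBPP), proposed by Ambrosino and Cerrone [1]. An instance consists of a directed graph $G(N,A)$, a cost $c_{ij}$ on each arc, an origin $o$ and a destination $d$. A feasible solution is a path $p$ from $o$ to $d$ with no repeated node. The goal is to minimize $|c(p)|$, where $c(p)=\sum_{(i,j)\in p}c_{ij}$. In the decision version, an integer $k$ is also given, and one asks whether some feasible path has $|c(p)|\le k$. All costs used below are integers.

The problem models trips along which a resource is both gained and spent, and should end near its initial level. The examples in [1] are the charge of an electric vehicle and the load of a vehicle that relocates shared bikes.

The main theorem of [1] states that CBPP is NP-hard when the costs have mixed signs. In the instances built there, the zero-cost paths are exactly the Hamiltonian paths from $o$ to $d$. The combinatorial work is therefore left to the cited hardness of the Hamiltonian Path Problem (HPP), whose standard proofs use gadgets to force a path into a prescribed shape. For CBPP no forcing is needed. In our construction every feasible path, whatever its shape, yields a vertex cover of size at most $|c(p)|$.

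The contributions are: (i) a direct proof of the theorem of [1], including the case of one negative cost with all the others positive; (ii) a derivation, from the same construction, of the sharper fact implicit in [1], that deciding whether a zero-cost path exists is NP-complete with unit costs and one negative cost of linear magnitude.

Section 2 discusses earlier work and the origin of the ideas used. Section 3 gives the proofs and compares them with the known ones, and Section 4 concludes.

## 2. Literature Review

In [1], each arc of an $n$-node instance of HPP receives cost 1, and a new initial arc receives cost $1-n$. We borrow this device of one compensating arc. Loho et al. [2] also reduce from HPP, for the related problem of finding a zero-weight cycle. Heuristics for CBPP are developed in [3].

The hardness of HPP goes back to Karp [4], who reached the directed Hamiltonian circuit problem from Satisfiability (SAT) by way of Vertex Cover (VC). Textbook proofs start from VC [5] or from 3SAT [6].

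A second route is older than the name CBPP. Burckel [7] gave a short reduction from Subset Sum to the existence of a zero-cost path in an acyclic graph. It implies the NP-hardness of CBPP, but it rests on the hardness of Subset Sum and needs large numbers. Indeed, acyclic instances with polynomially bounded integer costs can be solved in polynomial time by listing the path costs attainable at each node. Unlike [1], this route does not give strong NP-hardness.

Our construction uses known ingredients. Turning the steps of a walk into nodes is the classical line digraph construction [8]. Costs on consecutive steps are called turning costs, and finding a cheapest Eulerian circuit under such costs is NP-hard [9]. The picture of a closed walk with the remaining edges attached to it comes from the work of Harary and Nash-Williams on line graphs [10].

The closest idea known to us, described here from memory, is Vassilevska's reduction from VC to the shortest superstring problem [11]. There an edge $\{a,b\}$ is encoded by the strings $abab$ and $baba$, and the order in which they are overlapped selects the covering endpoint. The round trips below play the same role. What we add is the application to CBPP, with a count that applies to every feasible path.

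## 3. Problem Complexity

A *vertex cover* of an undirected graph $H$ is a set of vertices that meets every edge. We write $\tau(H)$ for the minimum size of such a set. VC asks, given $H$ and $k$, whether $\tau(H)\le k$. Its NP-hardness [4] follows in a few lines from Cook's theorem, which states that satisfiability of formulas in conjunctive normal form is NP-complete [12]. Those lines are included at the start of the proof of Corollary 1, and they do not depend on Theorem 1.

### 3.1. The Reduction

**Theorem 1.** *CBPP with costs of mixed signs is NP-hard. This holds even if exactly one arc has negative cost, that cost is an integer of absolute value at most $2|N|$, and every other arc costs 1 or 2.*

**Proof of Theorem 1.** Let $H(V,E)$ be a simple undirected graph with $V\neq\emptyset$. Add a vertex $z$ adjacent to all of $V$. Call the result $H^+$, and let $m$ be its number of edges. Each edge $\{u,v\}$ of $H^+$ gives two *steps*, $uv$ and $vu$. The nodes of $G$ are the $2m$ steps and three further nodes $o,s,d$. The arcs are:

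- $(o,s)$, with cost $-(3m+1)$;
- $(s,zv)$ and $(vz,d)$ for each $v\in V$, with cost 1;
- $(uv,vw)$ for all steps $uv$ and $vw$, with cost 2 if $w=u$ and cost 1 otherwise.

This instance has the stated form and is built in polynomial time. It suffices to prove that

$$\min_p |c(p)|=\tau(H). \tag{1}$$

The feasible paths of $G$ correspond to the nonempty walks in $H^+$ from $z$ to $z$ that repeat no step. Call two consecutive steps $uv,vu$ a *round trip from $u$*. Since no step is repeated, an edge carries at most one round trip, and distinct round trips share no step. Call an edge of $H^+$ *free* if it carries no round trip. If $p$ has $r$ steps and leaves $f$ edges free, then it has $r+1$ positive arcs, of which $m-f$ cost 2. Hence

$$-c(p)=(3m+1)-(r+1)-(m-f)=(2m-r)+f\ \ge\ f. \tag{2}$$

*From a cover to a path.* Let $C$ be a vertex cover of $H$, and assign each edge of $H$ to one of its endpoints in $C$. For each $v\in V$ in turn, go from $z$ to $v$, make a round trip along each edge assigned to $v$, and return to $z$. This walk uses every step exactly once, and only the edges $\{z,v\}$ with $v\in C$ can be free. By (2), $|c(p)|\le |C|$.

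*From a path to a cover.* Let $p$ be any feasible path, and erase the round trips of its walk simultaneously. A round trip ends where it starts, so what remains is a walk $Q$ from $z$, possibly with no steps. It uses only free edges, and it visits the starting vertex of every erased round trip.

Order the vertices of $H^+$ by their first appearance on $Q$, placing those not on $Q$ last, in any order. Let $C$ consist of the later endpoint of each free edge. Then $z\notin C$, and $|C|\le f\le |c(p)|$ by (2).

The set $C$ meets every free edge by definition. Any other edge of $H$ carries a round trip from one of its endpoints $v$, and $v\ne z$ lies on $Q$. The walk $Q$ first enters $v$ from an earlier vertex along a free edge, so $v\in C$. Thus $C$ is a vertex cover of $H$, and (1) follows. □

Figure 1 illustrates the proof when $H$ is the single edge $\{a,b\}$, so that $m=3$. The cover $\{a\}$ gives the walk $z,a,b,a,z,b,z$. Its only free edge is $\{z,a\}$, and the path costs $-1$. Erasing the two round trips leaves $Q=z,a,z$, from which the cover $\{a\}$ is recovered.

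$$o\xrightarrow{-10}s\xrightarrow{1}za\xrightarrow{1}ab\xrightarrow{2}ba\xrightarrow{1}az\xrightarrow{1}zb\xrightarrow{2}bz\xrightarrow{1}d$$

**Figure 1.** An optimal path when $H$ is a single edge.

The costs are polynomially bounded, so the hardness is strong. Negating all costs preserves $|c(p)|$, so the result also holds with one positive cost and all others negative. This establishes Theorem 1 and Corollary 1 of [1]. The reduction in [1] gives slightly more than those statements, and we recover that too.

**Corollary 1.** *Deciding whether an instance of CBPP has a zero-cost feasible path is NP-complete, even if one arc has a negative integer cost of absolute value at most $2|N|$ and all other arcs cost 1.*

**Proof of Corollary 1.** We first recall the standard reduction from SAT to VC, essentially that of [4]. Take a formula with $q\ge1$ nonempty clauses. Let $H(V,E)$ have one vertex for each occurrence of a literal. Join two occurrences if they lie in the same clause or are complementary. An independent set contains at most one occurrence per clause. One of size $q$ is a consistent choice of a true literal in every clause, so it exists exactly when the formula is satisfiable. Vertex covers are the complements of independent sets. Hence, with $k=|V|-q$, we have $\tau(H)\ge k$, with equality exactly when the formula is satisfiable.

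Build $G$ from $H$ as above and add $k$ to the cost of $(o,s)$, which stays negative because $0\le k\le m$. By (1) and (2), the largest cost of a feasible path is now $k-\tau(H)\le0$. A zero-cost path therefore exists exactly when the formula is satisfiable.

Finally, replace each arc of cost 2 by two unit arcs through a new node of its own. This preserves the feasible paths and their costs. Membership in NP is clear, since the path is a certificate. □

### 3.2. Comparison with the Earlier Proofs

Table 1 lists what must be checked to obtain strong NP-hardness when each proof is written out in full.

**Table 1.** Complete proofs of the strong NP-hardness of CBPP.

| Route | Main construction | Recovering a solution from a path |
|---|---|---|
| SAT → VC → Hamiltonian circuit → HPP → CBPP [1,4] | A four-node block per edge, a chain through the blocks per vertex, and selector nodes | Classify the ways of crossing a block, then trace the chains between selectors |
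| 3SAT → HPP → CBPP [1,6] | A two-way row with separators per variable, and detours through clause nodes | Exclude, by cases, jumps between rows at clause nodes |
| SAT → VC → CBPP (this paper) | Two steps per edge of $H^+$, joined by one rule | Erase the round trips and take one endpoint of each free edge |

The first two routes must show that no Hamiltonian path or circuit uses the gadgets in an unintended way. The third has no such stage. The gain lies there, and not in the final reduction from HPP in [1], which taken alone is shorter than our proof.

## 4. Conclusions

The vertex cover number of a graph is the optimal value of a CBPP instance with one negative arc and all other costs in $\{1,2\}$. This identity proves the theorem of Ambrosino and Cerrone without Hamiltonian paths or large numbers. With a shift of the negative cost and a subdivision of arcs, it also gives the unit-cost, zero-target form of their result.

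## Abbreviations

| | |
|---|---|
| CBPP | Cost-Balanced Path Problem |
| HPP | Hamiltonian Path Problem |
| SAT | Satisfiability in conjunctive normal form |
| 3SAT | SAT with three literals per clause |
| VC | Vertex Cover |
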